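# The Cost of Model Selection in Sequential Probability Assignment for Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*— A plug-in scheme selects a model structure from the past data and gives the next symbol its smoothed relative frequency under that structure. Weinberger, Merhav, and Feder showed that selection by penalized likelihood misses the Minimum Description Length (MDL) bound on some individual sequences, while a mixture attains it on all of them. We ask how well the best selection rule can do. For every deterministic rule that selects a Markov order or a context tree, there is a fixed order against which the worst-case regret is not $O(n/\ln^{242}n)$, whereas mixing gives $O(\ln n)$. A rule that ignores the data attains $O(n\ln\ln n/\ln n)$, so the optimal regret of selection is linear up to logarithmic factors. If the rule selects among coarsenings of one finite-state machine and has sublinear regret against that machine, then it pays the full model cost of that machine against every competitor.**

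***Index Terms*—Universal coding, individual sequences, plug-in schemes, order estimation, predictive MDL.**

## I. Introduction

A sequential probability assignment can deal with an unknown model structure in two ways. It can average over the candidate structures, or it can select one from the data seen so far and act as if that one were correct. The second method is the "plug-in" approach, which underlies predictive MDL [7].

Let $x_1x_2\cdots$ be a sequence over an alphabet $A$ of $\alpha\ge2$ letters, and let a finite-state machine (FSM) $F$ be in state $z_t$ after reading $x_1^t$. Write $\mu_t(z)$ for the number of times $0\le i<t$ with $z_i=z$, and $\mu_t(z,a)$ for the number of these with $x_{i+1}=a$. A plug-in scheme that selects $F$ at time $t$ gives the next letter $a$ the Krichevsky–Trofimov probability

$$\theta_t(a|z_t,F)=\frac{\mu_t(z_t,a)+1/2}{\mu_t(z_t)+\alpha/2}.\tag{1}$$

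Let $L(x_1^t)$ be the negative logarithm of the total probability that a scheme assigns to $x_1^t$. Let $\hat H(x_1^t|F)$ be the empirical conditional entropy, so that $\exp(-t\hat H)$ is the maximum likelihood on $F$. Both are measured in nats. The *regret* against $F$ is

$$R_F(n)=\max_{0\le t\le n}\ \max_{x_1^t}\ \big[L(x_1^t)-t\hat H(x_1^t|F)\big].\tag{2}$$

Building on [3], [8], and [9], Weinberger, Merhav, and Feder [11] constructed a single mixture, independent of $n$, such that

$$R_F(n)\le \tfrac12k(\alpha-1)\ln n+O(1)\tag{3}$$

for every $k$ and every $k$-state machine $F$. Context-tree weighting [13] computes such a mixture efficiently for tree models.

Plug-in schemes reach the same model cost when the data come from a source in the class [10], [12]. For individual sequences, however, [11, Appendix C] gives counterexamples to the estimators that minimize a penalized empirical entropy. This leaves open whether the fault lies with those estimators or with selection itself. An estimator might use hysteresis, monitor its own losses, or interleave several orders so as to imitate a mixture. What is the smallest regret that *any* estimator can guarantee?

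Our first result is that, for Markov and tree models, the answer is nearly linear in $n$. If an order estimator has regret $O(n/\ln^{242}n)$ against first-order chains, then on some infinite sequence it loses at least a constant times $n/\ln^6n$ against some other fixed order. Conversely, a simple schedule of orders has regret $O(n\ln\ln n/\ln n)$ against every FSM. Hence the best per-symbol redundancy of selection lies between two negative powers of $\ln n$, while that of mixing is of order $(\ln n)/n$. We do not determine the exact power, and the exponent 242 has not been optimized.

Our second main result is sharp to first order. Suppose that all the candidates are coarsenings of one machine $F$, as when an upper bound on the Markov order is known. Then no estimator with sublinear regret against $F$ has a smaller worst-case model cost, against any candidate, than the rule that always selects $F$.

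Section II proves the lower bound, with three lemmas deferred to the appendices. Section III gives the upper bound, and Section IV treats estimators of bounded range. Section V shows which features of the problem are responsible for the lower bound.

## II. The Selection Problem and a Bound for All Order Estimators

An *estimator* is an arbitrary deterministic map from finite sequences to FSM's. It does not know the final length $n$, and it need not be computable or consistent. Its plug-in scheme applies (1) to the selected machine, with counts taken over the entire past.

We use one standard property of (1) [3], [9]. For a fixed machine, a state visited $T\ge1$ times contributes

$$\tfrac12(\alpha-1)\ln T+O(1)\tag{4}$$

to $L-t\hat H$, where the $O(1)$ term is bounded on both sides uniformly in the data.

Fix a letter $0$, put $x_i=0$ for $i\le0$, and let $\omega_t=(\ldots,x_{t-1},x_t)$. The state of the Markov machine of order $M$ consists of the last $M$ letters of $\omega_t$. We write $\hat H_M$ and $R_M$ for its empirical entropy and regret. For a word $v$, let $[v]$ be the set of left-infinite sequences ending in $v$. We say that $v$ *ends at* $t$ if $\omega_t\in[v]$, so that $\mu_t(v)$ counts the times $0\le i<t$ at which $v$ ends.

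An *order estimator* selects only Markov machines. Equivalently, it selects a suffix $v_t$ of $\omega_t$, of any length, as the context. Selecting a context tree is a special case, since only the current leaf enters (1).

*Theorem 1:* Suppose that the plug-in scheme of an order estimator satisfies $R_1(n)=O(n/\ln^{242}n)$. Then there exist an order $M$, a constant $c_0>0$, and an infinite sequence such that, for all sufficiently large $n$,

$$L(x_1^n)-n\hat H_M(x_1^n)\ge c_0\,\frac{n}{\ln^6n}.$$

It suffices to treat $A=\{0,1\}$. Indeed, on binary sequences, replacing $\alpha$ by 2 in (1) can only decrease $L$. So the hypothesis passes to the binary scheme, and the conclusion passes back.

Put $y_t=2x_t-1$, and let $s_t(v)$ be the sum of $y_{i+1}$ over the times $0\le i<t$ at which $v$ ends. The scheme assigns

$$p_t(x_{t+1})=\frac{1+u_ty_{t+1}}2,\qquad u_t=\frac{s_t(v_t)}{\mu_t(v_t)+1}.\tag{5}$$

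We call $u_t$ the *bet*.

The sequence of Theorem 1 will be drawn from a source that reacts to the bets. The source plants a weak signal of fixed order when the bet is negligible, and otherwise tosses a fair coin. The estimator can therefore suppress the signal only by placing losing bets. The difficulty is that some context may offer a bet that is large enough to suppress the signal but costs almost nothing. We prevent this in short contexts by hiding the signal behind a rare marker and making it cancel between paired contexts. Long contexts that become cheap are abandoned, and we show that their total probability stays small forever.

*Parameters:* Let $j_0$ be a large integer. The constants implicit in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ may depend on the constant in the hypothesis of Theorem 1, but not on $j_0$. For $j\ge j_0$, set

$$\kappa=j_0^{-144},\qquad m=j_0-\lceil192\log_2j_0\rceil,\qquad K_j=\kappa2^{j-m},\qquad\delta_j=j^{-3},$$

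$$(\eta_j,g_j)=\begin{cases}(j^{-95},\,j^{-48}),&j=j_0,\\ (j^{-23},\,j^{-12}),&j>j_0.\end{cases}$$

Then

$$K_{j_0}\asymp j_0^{48},\qquad K_j\ge j^{48},\qquad \delta_j\eta_j=j^{-2}g_j^2,\qquad\sum_{i=j_0}^j\delta_i\eta_i2^i\lesssim\delta_j\eta_j2^j.\tag{6}$$

*Epoch* $j\ge j_0$ is the time interval $I_j=[2^j,2^{j+1})$. The initial interval $[0,2^{j_0})$ is denoted by $I_{j_0-1}$.

*The background chain:* Let $Q$ be the first-order chain with $Q(1|0)=1/2$ and $Q(1|1)=\kappa$. Let $\lambda$ be its stationary law on left-infinite sequences, and write $\lambda(v)=\lambda([v])$. Of any two consecutive transitions, at least one has probability at most $1/2$, so

$$\lambda(v)\le2^{1-|v|/2}.\tag{7}$$

Call $v$ *$j$-heavy* if $2^j\lambda(v)\ge j^{12}$. By (7), such a word has length at most $2j-2$.

Let $w$ range over the $2^m$ concatenations of $m$ blocks from $\{0,10\}$. The sets $[0110w]$ are disjoint, because $w$ is what follows the last occurrence of $110$. A *cell* is a word $c=a0110w$ with $a\in\{0,1\}$. Its *sign* is $\sigma(c)=2a-1$, and its *twin* $\bar c$ is obtained by changing $a$. Since $\lambda(00)=\lambda(10)$, we have

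$$\lambda(c)=\lambda(\bar c)\asymp\kappa2^{-m}.$$

Thus the cells have total measure $\asymp\kappa$.

*The source:* At the start of epoch $j\ge j_0$ we have a set $\Omega_j$ of *abandoned* pasts, with $\Omega_{j_0}=\emptyset$. Put $\ell_j(c)=\lambda([c]\setminus\Omega_j)/\lambda(c)$. A cell $c$ is *open* in epoch $j$ if both $\ell_j(c)$ and $\ell_j(\bar c)$ are at least $1/2$. Let $\Lambda_j$ be the union of the sets $[c]\setminus\Omega_j$ over the open cells. Define

$$\beta_j(\omega)=\sigma(c)\,\delta_j\,\ell_j(\bar c)\qquad\text{for }\omega\in[c]\cap\Lambda_j,$$

and $\beta_j=0$ elsewhere. Then $\delta_j/2\le|\beta_j|\le\delta_j$ on $\Lambda_j$, and

$$\int_{[0110w]}\beta_j\,d\lambda=0\qquad\text{for every }w.\tag{8}$$

Given the past, the source emits $x_{t+1}=1$ with probability $\kappa$ if $x_t=1$, and with probability $(1+b_t)/2$ if $x_t=0$. To define the bias $b_t$, let $\Delta_t(v)$ be the sum of $b_i$ over the times $i<t$ at which $v$ ends, and put $D_t(w)=\Delta_t(0110w)$.

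A time $t\in I_j$, $j\ge j_0$, is *live* if $\omega_t\in\Lambda_j$. In that case let $w_t$ be the word with $\omega_t\in[0110w_t]$. A live time is

- *guarded*, if $|u_t|>\eta_j$;
- *blocked*, if it is not guarded and $|D_t(w_t)+\beta_j(\omega_t)|>1$;
- *used*, otherwise.

We set $b_t=\beta_j(\omega_t)$ at used times and $b_t=0$ at all other times. In particular, $|D_t(w)|\le1$ always.

At the end of epoch $j\ge j_0$, call a word $v$ *starved* if it is $(j+1)$-heavy, has a cell that is open in epoch $j$ as a suffix, and ends at fewer than $j^{-2}2^j\lambda(v)$ used times of $I_j$. The set $\Omega_{j+1}$ is the union of $\Omega_j$ and all $[v]$ with $v$ starved.

This completes the definition. Note that $\Lambda_j$ and $\beta_j$ are fixed at the start of epoch $j$, and that they involve only the last $2j$ letters of $\omega$.

The proof of Theorem 1 rests on three lemmas. The first says that the statistics of the sequence are regular, whatever the estimator does. Let $V_j(B)$ be the number of $t\in I_j$ with $\omega_t\in B$.

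*Lemma 1:* With probability at least $0.9$, the following hold for all $j\ge j_0-1$ and all words $v$ with $|v|\le2j$.

a) For $B=[v]$, and for $B=[v]\cap\Lambda_j$ if $j\ge j_0$,

$$V_j(B)\lesssim2^j\lambda(B)+j^2,\qquad2^j\lambda(B)\lesssim V_j(B)+j^2.\tag{9}$$

b) If the last letter of $v$ is 0 and $t\le2^{j+1}$, then

$$|s_t(v)-\Delta_t(v)|\le5\sqrt{j\,\mu_t(v)}.\tag{10}$$

c) If $j\ge j_0$, then

$$X_j\triangleq\sum_{t\in I_j\text{ live}}\beta_j(\omega_t)D_t(w_t)\ \lesssim\ \delta_j\,j^{-2}\kappa2^j.\tag{11}$$

On this event, for $t\in I_j$, $j\ge j_0$, and words $v$ of any length,

$$\mu_t(v)\lesssim2^j\lambda(v)+j^3,\qquad\text{and}\qquad\mu_t(v)\asymp2^j\lambda(v)\ \text{ if $v$ is $j$-heavy}.\tag{12}$$

For the upper bound, sum (9) over the epochs $i\le j$. If $|v|>2i$, use the suffix of length $2i$, which by (7) ends $O(i^2)$ times in $I_i$. For the lower bound, apply (9) to epoch $j-1$.

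The second lemma says that no context offers a cheap way of guarding.

*Lemma 2:* On the event of Lemma 1, $|u_t|\gtrsim g_j$ at every guarded time $t\in I_j$.

The third lemma is where the hypothesis on $R_1$ enters. Let

$$Y_j=\sum_{t\in I_j\text{ guarded}}u_t^2,\qquad\Gamma_n=\sum_{t<n}\ln\frac{p_t(x_{t+1})}{Q(x_{t+1}|x_t)}.$$

*Lemma 3:* With probability at least $0.8$,

$$\sum_{j\ge j_0}2^{-j}g_j^{-2}Y_j\lesssim\frac\kappa{j_0},\qquad\text{and}\qquad\Gamma_n\le\ln10+\sum_{t<n}|b_tu_t|\ \text{ for all }n.\tag{13}$$

Lemmas 1–3 are proved in Appendices A–C.

*Proof of Theorem 1:* Fix a sequence in the events of both Lemma 1 and Lemma 3. Let $N_j^g$ and $N_j^b$ be the numbers of guarded and blocked times in $I_j$. By Lemma 2 and (13),

$$\sum_j2^{-j}N_j^g\lesssim\kappa/j_0.$$

To bound $N_j^b$, consider the terms of $X_j$. At a blocked time, $D_t(w_t)$ and $\beta_j(\omega_t)$ have the same sign and $|D_t(w_t)|\ge1/2$, so the term is at least $\delta_j/4$. At a guarded time it is at least $-\delta_j$. At a used time it equals $\frac12[D_{t+1}(w_t)^2-D_t(w_t)^2-b_t^2]$, and the squares of $D$ telescope for each $w$. Hence

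$$X_j\ge\tfrac14\delta_jN_j^b-\delta_jN_j^g-\tfrac12\big[2^m+\delta_j^2V_j(\Lambda_j)\big].$$

Here $2^m=\kappa2^j/K_j$ and $V_j(\Lambda_j)\lesssim\kappa2^j$. Thus (6) and (11) give $N_j^b\lesssim N_j^g+j^{-2}\kappa2^j$, and so

$$\sum_j2^{-j}(N_j^g+N_j^b)\lesssim\kappa/j_0.\tag{14}$$

Next we bound the abandoned set. Let $v$ be starved at the end of epoch $j$, and let $f(v)$ be the number of guarded or blocked times of $I_j$ at which $v$ ends. We have $[v]\setminus\Omega_j=[v]\cap\Lambda_j$, and heaviness gives $j^2\le j^{-2}2^j\lambda(v)$. Therefore, by (9),

$$2^j\lambda([v]\setminus\Omega_j)\lesssim f(v)+j^{-2}2^j\lambda(v).$$

Sum this over the starved words that have no starved proper suffix. Their sets $[v]$ are disjoint, lie inside the cells, and cover $\Omega_{j+1}\setminus\Omega_j$. We obtain

$$\lambda(\Omega_{j+1}\setminus\Omega_j)\lesssim2^{-j}(N_j^g+N_j^b)+j^{-2}\kappa.$$

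By (14), $\lambda(\Omega_j)\lesssim\kappa/j_0$ for all $j$. The cells that are not open have total measure at most $4\lambda(\Omega_j)$. Since $j_0$ is large, it follows that $\lambda(\Lambda_j)\gtrsim\kappa$. By (9) and (14), every epoch $j\ge j_0$ then contains $\gtrsim\kappa2^j$ used times.

Finally, let $n\in I_j$ with $j>j_0$, and put

$$\Sigma=\sum_c\sigma(c)s_n(c),\qquad N=\sum_c\mu_n(c),$$

where the sums run over all cells. By (12), $N\asymp\kappa2^j$. Every nonzero bias in a cell has the sign of that cell, so the used times of epoch $j-1$ alone give $\sum_c\sigma(c)\Delta_n(c)\gtrsim j^{-3}\kappa2^j$. By (10), this sum differs from $\Sigma$ by $O(2^m\sqrt{jK_j})=O(j^{-23}\kappa2^j)$. Hence $\Sigma\gtrsim j^{-3}\kappa2^j$.

Let $\gamma=\Sigma/(2N)\le1/2$. Let $Q'$ agree with $Q$, except that after a cell $c$ it assigns the probability $(1+\gamma\sigma(c)y_{t+1})/2$. This is a Markov model of order $M=2m+5$, and $M$ does not depend on $n$. Since $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$,

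$$\ln\frac{Q'(x_1^n)}{Q(x_1^n)}\ge\gamma\Sigma-\gamma^2N=\frac{\Sigma^2}{4N}\gtrsim j^{-6}\kappa2^j.$$

On the other hand, (6), (9), and (13) give $\Gamma_n\lesssim j^{-26}\kappa2^j$. Consequently,

$$L(x_1^n)-n\hat H_M(x_1^n)\ge\ln\frac{Q'(x_1^n)}{Q(x_1^n)}-\Gamma_n\gtrsim\frac{\kappa n}{\ln^6n}.$$

Q.E.D.

*Corollary 1:* For every order estimator there is a fixed order $M$ such that

$$\limsup_{n\to\infty}\frac{R_M(n)\ln^{242}n}{n}=\infty.$$

Indeed, if this fails for $M=1$, then Theorem 1 applies.

*Comparison with earlier results:* The counterexamples of [11, Appendix C] concern penalized-entropy rules that choose between orders 0 and 1. They give an excess code length of order $\ln n$, or $\sqrt{n\ln n}$ for the MDL penalty. Corollary 1 concerns the whole Markov hierarchy. It holds for every rule, and it excludes regret $O(n^{1-\varepsilon})$ for every $\varepsilon>0$.

The closest result we know that covers all estimators is due to Grünwald and Kotłowski [2]. It concerns *parameter* estimators in a misspecified one-parameter exponential family, changes only the coefficient of $\ln n$, and does not apply to the Bernoulli family. Poland and Hutter [6] compare MDL selection with mixing when the data come from a member of a countable class.

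Letting the data react to a deterministic predictor is an old idea, going back to Cover [1]. It does not suffice here, because the estimator can often select a context with a tiny bet. Lemma 2 and the bound on $\Omega_j$ address this point.

## III. Achievability by a Fixed Schedule of Orders

The lower bound is attained, up to logarithmic factors, by an estimator that does not look at the data. Let

$$l_j=\max\{1,\lfloor j/(2\log_2\alpha)\rfloor\}.$$

For each $j\ge0$, cut the letters $x_{t+1}$, $2^j\le t<2^{j+1}$, into consecutive blocks of length $l_j$. Select as the order the number of letters of the current block already seen. At $t=0$, select order 0.

This imitates the growing contexts in Langdon's description of the Lempel–Ziv algorithm [4], and it has the redundancy rate proved for that algorithm in [5]. The difference is that (1) counts all occurrences of a context, and not only those aligned with the blocks.

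*Theorem 2:* For this estimator, every $k$-state machine $F$, and $n\ge3$,

$$R_F(n)=O\!\left(\frac{n\ln(k\ln n)}{\ln n}\right),$$

with a constant that depends only on $\alpha$.

*Proof:* Fix $j$, and write $l=l_j$ and $T=2^{j+1}+\alpha$. Consider a complete block $w=x_{t+1}^{t+l}$ that equals $q$ earlier blocks with the same $j$. Put $n_i=\mu_{t+i}(w_1^i)$ for $0\le i\le l$. Then $n_0=t$ and $n_i\ge q$. The count in the numerator of (1) for the letter $w_i$ is at least $(n_i-1)_+$. Hence the block has probability at least

$$\prod_{i=1}^l\frac{(n_i-1)_++1/2}{n_{i-1}+\alpha/2}=\frac{n_l+\alpha/2}{n_0+\alpha/2}\prod_{i=1}^l\frac{(n_i-1)_++1/2}{n_i+\alpha/2}\ge\frac{q+1}T\exp\left(-\frac{2(\alpha+1)l}{q+1}\right).$$

Suppose that $x_1^n$ contains $B$ complete blocks with this $j$, of which $B_w$ equal $w$. Their total code length is at most

$$B\ln T-\sum_w\ln B_w!+O(jl\alpha^l)\le\sum_wB_w\ln\frac B{B_w}+B\ln\frac{eT}B+O(j^22^{j/2}).$$

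Since $B\le T/l$, the middle term on the right is at most $(T/l)\ln(el)$.

Let $P$ be the maximum-likelihood model on $F$ for $x_1^n$, and let $P(w|z)$ be the probability of $w$ starting from state $z$. Apply Gibbs' inequality with the distribution $k^{-1}\sum_zP(w|z)$. It shows that the first term exceeds the code length of these blocks under $P$ by at most $B\ln k$.

For each $j$ there is at most one incomplete block, and it costs $O(j^2)$. Summing over $j\le\log_2n$ completes the proof. Q.E.D.

## IV. Estimators of Bounded Range

Say that $G$ is a *coarsening* of $F$ if, for all inputs, the state of $G$ is a fixed function of the state of $F$. By (4), always selecting a $k$-state machine $F$ gives

$$R_G(n)\le R_F(n)\le\tfrac12k(\alpha-1)\ln n+O(1)$$

for every coarsening $G$. The purpose of estimating the structure is to replace $k$ here by the number of states of $G$, as in (3). No part of this saving can be guaranteed.

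*Theorem 3:* Let $F$ be a strongly connected $k$-state machine, and let an estimator take values in a finite set $\mathcal J$ of coarsenings of $F$. If $R_F(n)=o(n)$, then for every machine $G_0$, including the single-state machine,

$$\liminf_{n\to\infty}\frac{R_{G_0}(n)}{\ln n}\ge\frac{k(\alpha-1)}2.$$

The idea is that no choice of coarsenings can reproduce a slightly shrunken version of the predictions of $F$, and that a source can exploit the discrepancy.

*Proof:* Put $d=k(\alpha-1)$. For each state $z$ of $F$, let $U_t(z)\in\mathbb R^A$ have the entries $\alpha\theta_t(a|z,F)-1$, and let $\|U_t\|=\max_z|U_t(z)|$, where $|\cdot|$ is the Euclidean norm. Let $u_t$ now be the corresponding vector for the selected machine in its current state. Define

$$W_t=t\ln\alpha-L(x_1^t),\qquad\Phi_t=t\ln\alpha-t\hat H(x_1^t|F),$$

and let $W_t^F$ be the value of $W_t$ for the rule that always selects $F$.

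Let $\pi$ be the stationary law of the state of $F$ under uniform input. By (1),

$$\alpha\mu_t(z,a)=\mu_t(z)+(\mu_t(z)+\alpha/2)\,U_t(z)(a).$$

The numbers of entries into and exits from a state differ by at most one, so irreducibility gives $\mu_t(z)=t\pi(z)+O(t\|U_t\|+1)$. Hence there is a $\zeta_0>0$ such that, for large $t$ with $\|U_t\|\le\zeta_0$, all the counts are of order $t$ and

$$\Phi_t\asymp t\|U_t\|^2,\qquad W_t^F=\Phi_t-\tfrac d2\ln t+O(1).\tag{15}$$

In the same range, selecting $G\in\mathcal J$ gives

$$u_t=(\Pi_GU_t)(z_t)+O(\|U_t\|^2+\|U_t\|/t),\tag{16}$$

where the $k\times k$ matrix $\Pi_G$ takes $\pi$-weighted averages over the states that $G$ identifies.

Fix $0<\varepsilon<1/2$. There are finitely many matrices whose row $z$, for each $z$, is row $z$ of some $\Pi_G$. Choose $\xi\in(1-\varepsilon,1)$ that is an eigenvalue of none of them. Then the function

$$h(z,U)=\min_{G\in\mathcal J}|\xi U(z)-(\Pi_GU)(z)|$$

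is 2-Lipschitz in $U$, and $\max_zh(z,U)\ge\gamma\|U\|$ for some $\gamma>0$.

Let $\zeta<\zeta_0/2$ be a small positive constant, to be chosen in terms of $\varepsilon$ and $\gamma$. Let $n$ be large and $t_0=\lceil\ln^2n\rceil$. Fix a prefix with $\|U_{t_0}\|\le\zeta$ and $W_{t_0}\le1$. One exists because, under uniform input, $\|U_{t_0}\|\to0$ in probability and $\mathbb Ee^{W_{t_0}}=1$.

For $t\ge t_0$, draw the next letter $a$ with probability $(1+\varepsilon e_t(a))/\alpha$. Here $e_t$ is the unit vector in the direction of $\xi U_t(z_t)-u_t$, or zero if this difference vanishes. Its entries sum to zero.

Put $Z_t=\xi W_t^F-W_t$. By (4), $Z_{t_0}\ge-O(\ln\ln n)$. While $\|U_t\|\le\zeta$, expanding the logarithms and using (16) gives

$$\mathbb E[Z_{t+1}-Z_t\mid x_1^t]=\frac\varepsilon\alpha|\xi U_t(z_t)-u_t|+O(\|U_t\|^2)\ge\frac\varepsilon\alpha h(z_t,U_t)-C\zeta\|U_t\|.\tag{17}$$

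Here and below, $C$ denotes constants that depend only on $F$ and $\mathcal J$.

From any time $s\ge t_0$, the state that maximizes $h(\cdot,U_s)$ is reached within $k-1$ steps with probability at least $p=(2\alpha)^{-k}$. If $\|U_s\|\le\zeta$, then $U$ changes by $O(1/s)$ during these steps. Thus

$$\mathbb E\Big[\sum_{t=s}^{s+k-1}h(z_t,U_t)\Bigm|x_1^s\Big]\ge p\gamma\|U_s\|-C/s.\tag{18}$$

Let $c=\varepsilon p\gamma/(2\alpha k)$ and $\rho_t=c\sum_{s=t_0}^{t-1}\|U_s\|$. Let $\tau$ be the first time $t\ge t_0$ at which either

1. $\|U_t\|>\zeta$, or
2. $t\ge n^{1-\varepsilon}$ and $\Phi_t\le\rho_t+1$.

We claim that $\tau\le n$. Otherwise, (15) gives $\rho_t+1\le C\zeta t\|U_t\|$ throughout $[n^{1-\varepsilon},n]$. For small $\zeta$, this implies

$$\rho_{t+1}+1\ge(\rho_t+1)\Big(1+\frac2{\varepsilon t}\Big).$$

Then $\rho_n$ is at least of order $n^2$, contradicting $\rho_n\le c\zeta n$.

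Now sum (17) and (18) up to $\tau$. Each term $h(z_t,U_t)$ appears at most $k$ times in (18), and those with $t\ge\tau$ contribute $O(1)$. Choosing $\zeta$ so that also $C\zeta\le c$, we get

$$\mathbb E[Z_\tau-\rho_\tau]\ge-C\varepsilon\ln n-O(\ln\ln n).\tag{19}$$

It remains to bound $Z_\tau-\rho_\tau$ from above. Since $\|U_\tau\|\le\zeta+O(1/\tau)$, (15) applies at $\tau$.

In case 1, $\Phi_\tau$ is of order $\tau$ and $W_\tau\ge\Phi_\tau-R_F(\tau)$. Since $R_F(\tau)=o(\tau)$ and $\tau\ge\ln^2n$,

$$Z_\tau\le-(1-\xi)\Phi_\tau+R_F(\tau)\le-\tfrac d2\ln n.$$

In case 2, we use $W_\tau\ge-R_{G_0}(n)$, which holds because $\hat H\le\ln\alpha$. Together with (15), it gives

$$Z_\tau-\rho_\tau\le R_{G_0}(n)-(1-\varepsilon)^2\tfrac d2\ln n+O(1).$$

The last bound therefore holds in both cases. Comparing it with (19) yields

$$\liminf_{n\to\infty} \frac{R_{G_0}(n)}{\ln n}\ge(1-\varepsilon)^2\frac d2-C\varepsilon,$$

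and $\varepsilon$ is arbitrary. Q.E.D.

## V. Variants of the Problem

Theorem 1 depends on two features of the standard plug-in scheme: the horizon is unknown, and the counts cover the whole past. Removing either one makes the regret nearly logarithmic. Let $\psi(n)\ge1$ be any nondecreasing function that tends to infinity.

a) *Known horizon:* If $n$ is given in advance, use throughout the largest order $M(n)$ with $\alpha^{M(n)}\le\psi(n)$. By (4), the regret against each fixed order is $O(\psi(n)\ln n)$. Thus strong sequentiality, which costs the mixture in (3) at most a constant, raises the regret of order selection from nearly logarithmic to nearly linear.

b) *Machines that discard the past:* An estimator that may select FSM's with transient states can restart its counts. Let $t_j=2^{2^j}$. Let $G_j$ be the product of the first $r_j$ machines in an enumeration of all FSM's, where $r_j$ grows to infinity so slowly that $G_j$ has at most $\psi(t_j)$ states.

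For $t_j\le t<t_{j+1}$, select the machine that passes through $t_j$ transient states and then enters $G_j$ at the state reached by $G_j$ on $x_1^{t_j}$. Any fixed $F$ is a coarsening of all but finitely many $G_j$. Applying (4) to each segment gives $R_F(n)=O(\psi(n)\ln n)$.

Hence Theorem 1 does not extend to estimators over all FSM's. Nor does it cover randomized estimators, or context algorithms that start counting only when a node is created. We leave open the exact power of $\ln n$ for order estimators, and whether an estimator over all FSM's can attain (3) itself.

## Appendix A: Regularity of the Counts

*Proof of Lemma 1:* Suppose that $t$ and $t-3j$ both lie in $I_j$. Given $x_1^{t-3j}$, the likelihood ratio of the next $3j$ letters with respect to $Q$ lies between $(1-j^{-3})^{3j}$ and $(1+j^{-3})^{3j}$. The second eigenvalue of $Q$ is $\kappa-1/2$, and its stationary probabilities are at least $1/3$. Hence, for every word $v$ of length $2j$,

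$$\Pr\{\omega_t\in[v]\mid x_1^{t-3j}\}=(1+O(j^{-2}))\,\lambda(v).\tag{A.1}$$

Set aside the first $3j$ times of $I_j$, and split the others into residue classes modulo $3j$. Along each class, (A.1) applies to every time conditionally on the preceding ones. The times set aside are absorbed in the error terms below.

a) Condition on the data at the start of the epoch, which fixes $B$. Let $V$ count the visits to $B$ in a class of $r$ times. Each conditional probability of a visit lies in $[\lambda(B)/2,\,2\lambda(B)]$, so

$$\mathbb Ee^{V}\le e^{4r\lambda(B)},\qquad\mathbb Ee^{-V}\le e^{-r\lambda(B)/4}.$$

By Markov's inequality,

$$r\lambda(B)/4-10j\le V\le4r\lambda(B)+10j$$

except with probability $2e^{-10j}$. Summing over the classes gives (9).

b) At the successive times $i$ at which $v$ ends, the variables $y_{i+1}-b_i$ are martingale differences, each with a range of length 2. Pad this sequence with zeros if it terminates. By the Azuma–Hoeffding inequality, the sum of the first $N$ terms exceeds $5\sqrt{jN}$ in absolute value with probability at most $2e^{-10j}$. Apply this for every $N\le2^{j+1}$.

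c) Replace $D_t(w_t)$ by $D_{t-3j}(w_t)$ in $X_j$. Each term changes by at most $3j\delta_j^2=3j^{-2}\delta_j$, and by a) there are $O(\kappa2^j)$ live times.

Regard the new term as zero when $t$ is not live. By (8) and (A.1), its expectation given $x_1^{t-3j}$ is $O(j^{-2}\delta_j\kappa)$. The terms are bounded by $\delta_j$. So in each class their sum differs from the sum of these expectations by $O(\delta_j\sqrt{j2^j})$, except with probability $2e^{-10j}$. The total deviation is $O(\delta_jj^{3/2}2^{j/2})$, which is within the bound (11) because $\kappa\ge j^{-144}$.

For each $j$ we have excluded $O(j2^{3j})$ events, each of probability at most $2e^{-10j}$. The total over $j\ge j_0-1$ is below $0.1$ for large $j_0$. Q.E.D.

## Appendix B: A Lower Bound on the Bet at a Guarded Time

*Proof of Lemma 2:* Let $t\in I_j$ be guarded, with $\omega_t\in[c]$ and $c=a0110w$, and let $v=v_t$. Since $u_t\ne0$ and $s_t(v)$ is an integer,

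$$|u_t|\ge\frac1{\mu_t(v)+1}.\tag{A.2}$$

If $v$ is a suffix of $0110w$, then no word $0110w'$ is a proper suffix of $v$. So $\Delta_t(v)$ is the sum of $D_t(w')$ over those $w'$ for which $v$ is a suffix of $0110w'$, and

$$|\Delta_t(v)|\le\#\{w':v\text{ is a suffix of }0110w'\}.\tag{A.3}$$

There are four possibilities for $v$.

*1) $v$ is a nonempty suffix of $10w$.* Then $\lambda(v)\gtrsim2^{-m}$, so $v$ is $j$-heavy. Since $v$ does not contain $11$, every $w'$ counted in (A.3) satisfies $[010w']\subset[v]$. These sets are disjoint, because a past ending in 0 has at most one parsing of its last $m$ blocks of the form $1^i0$. Each has measure $\asymp2^{-m}$. Thus $|\Delta_t(v)|\lesssim2^m\lambda(v)$, and (10) and (12) give

$$\frac{|s_t(v)|}{\mu_t(v)+1}\lesssim\sqrt{j2^{m-j}}.\tag{A.4}$$

The right side is at most $j^{-95.5}$ if $j=j_0$, and at most $j^{-23.5}$ if $j>j_0$. For large $j_0$ this contradicts $|u_t|>\eta_j$, so this case does not occur.

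*2) $v$ is empty.* Then $s_t(v)=s_t(0)+s_t(1)$. The estimate (A.4) holds for the word 0, so $|s_t(0)|\lesssim j^{-23}2^j$. Also,

$$s_t(1)\le2(\mu_t(11)+1)-\mu_t(1).$$

By (12), $\mu_t(1)\gtrsim2^j$ and $\mu_t(11)\lesssim\kappa2^j$. Hence $|u_t|\gtrsim1$.

*3) $v$ is $110w$ or $0110w$.* Then $\mu_t(v)\asymp K_j$, and (A.3) gives $|\Delta_t(v)|\le1$. If $j>j_0$, then (10) gives $|u_t|\lesssim\sqrt{j/K_j}\le j^{-23.5}$, again contradicting $|u_t|>\eta_j$. If $j=j_0$, then (A.2) gives $|u_t|\gtrsim1/K_{j_0}\asymp g_{j_0}$.

*4) $c$ is a suffix of $v$.* If $j=j_0$, or if $v$ is not $j$-heavy, then $\mu_t(v)\lesssim1/g_j$ by (12), and (A.2) suffices.

Suppose instead that $j>j_0$ and $v$ is $j$-heavy. Since the abandoned set only grows, $c$ was open in epoch $j-1$. Since $\omega_t\notin\Omega_j$, the word $v$ was not starved at the end of that epoch. So $v$ ended at $\gtrsim j^{-2}2^j\lambda(v)$ used times of $I_{j-1}$, each with a bias of size at least $\delta_{j-1}/2$. All nonzero terms of $\Delta_t(v)$ have the sign $\sigma(c)$, so

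$$|\Delta_t(v)|\gtrsim j^{-5}2^j\lambda(v).$$

By heaviness, the error in (10) is $O(j^{-5.5}2^j\lambda(v))$. Hence $|u_t|\gtrsim j^{-5}\ge g_j$. Q.E.D.

## Appendix C: Proof of Lemma 3

Since $Q$ is a first-order model, $\Gamma_n\ge-R_1(n)$ for every sequence. Moreover,

$$\mathbb E[e^{\Gamma_{t+1}-\Gamma_t}\mid x_1^t]=1+b_tu_t.\tag{A.5}$$

By Jensen's inequality, the conditional mean of $\Gamma_{t+1}-\Gamma_t$ is at most $\delta_i\eta_i$ at a used time of $I_i$, and at most 0 at every other time. At a guarded time the next letter is a fair coin, so the mean equals $\frac12\ln(1-u_t^2)\le-u_t^2/2$.

By (A.1), the expected number of live times in $I_i$ is $O(\kappa2^i)$. Taking $n=2^{j+1}$, we obtain

$$\mathbb EY_j\lesssim R_1(2^{j+1})+\kappa\sum_{i=j_0}^j\delta_i\eta_i2^i.$$

Since $\kappa\ge j^{-144}$ and $\delta_j\eta_j\ge j^{-98}$, the hypothesis of Theorem 1 gives

$$R_1(2^{j+1})\lesssim j^{-242}2^j\le\kappa\delta_j\eta_j2^j.$$

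By (6), therefore, $\mathbb EY_j\lesssim\kappa j^{-2}g_j^22^j$. Summing over $j$ and applying Markov's inequality proves the first part of (13) with probability at least $0.9$.

By (A.5), $\exp(\Gamma_n-\sum_{t<n}|b_tu_t|)$ is a nonnegative supermartingale that starts at 1. By Ville's maximal inequality, the probability that it ever exceeds 10 is at most $0.1$. This proves the second part. Q.E.D.
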